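\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\bbE}{\mathbb{E}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{A short proof that an optimal distributionally-robust\\ commitment exists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Stackelberg leader who is unsure of the follower's payoffs can hedge by maximizing her worst expected utility over a set of distributions. Ananthanarayanan and Kroer proved that, when ties are resolved in her favor, this maximum is attained for every such set. Their proof tracks the follower's best responses under perturbation, and carries upper semicontinuity through an integral and an infimum. We give a shorter and more elementary proof. We let the leader choose the follower's action herself, at a price proportional to the follower's regret. The resulting payoff is Lipschitz in her strategy, and it equals her true payoff once the price is high enough. Existence then follows from one chain of inequalities. The only facts used from analysis are the Bolzano--Weierstrass theorem and the countable additivity of probability.
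\end{abstract}

\section{Introduction}
In a Stackelberg game, a leader announces a strategy and a follower optimizes against it. When the game is finite and the payoffs are known, linear programming finds the best mixed strategy to announce~\cite{CS}. In applications such as airport security~\cite{Pita}, however, the follower's payoffs can only be estimated.

Bayesian models deal with this by placing a prior on the follower's utility~\cite{CS,Paruchuri}. Robust models guard against the least favorable utility in a given set~\cite{KFS}. \citet{AK} introduced a model that contains both, in which the leader solves
\[
  \sup_{x}\ \inf_{\mu\in\mathcal D_f}\ \bbE_{u\sim\mu}\, h(x,u).
\]
Here $\mathcal D_f$ is an \emph{ambiguity set} of priors, and $h(x,u)$ is what the leader earns from strategy $x$ when a follower with utility $u$ best responds and resolves ties in her favor. Their main theorem says that the supremum is attained. The obstacle is that $h$ jumps as $x$ varies, at locations that depend on $u$, and there may be infinitely many utilities and priors.

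The proof in~\cite{AK} overcomes this by showing that the objective is upper semicontinuous. We know of no other published proof of the theorem. Recent existence results in neighboring models also rest on closedness or semicontinuity properties of best responses. \citet{GHS} argue this way for max-min persuasion, and \citet{Sinha} does so for Stackelberg games with convex risk measures.

Our tool comes from a different line of work. Replacing the follower's optimality constraint by a penalty is classical in bilevel programming~\cite{WA,YZZ}. The function $h_k$ used below is, up to signs, the penalized hyper-objective of \citet[Eq.~(2)]{KKWN}, who also note its pointwise convergence. \citet[Theorem~2.4]{LZZ} use a monotone penalty limit to represent the value of a continuous-time game with a pessimistic leader. More generally, approximation from above by Lipschitz functions is a standard way to handle an upper semicontinuous function (see~\cite[Chapter~3]{AB}). We claim none of these ideas, and we use no result from these works.

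\subsection{Our contributions}
We observe that the penalty alone proves the existence theorem of~\cite{AK}, with no assumption on the ambiguity set. The penalty supplies explicit approximants whose Lipschitz constants do not depend on the follower's utility. Their expectations are therefore Lipschitz under every prior, and we never have to ask how best responses change with the leader's strategy.

The complete argument is Lemma~\ref{lem:penalty} and the proof of Theorem~\ref{thm:main}. Section~\ref{sec:compare} compares it with the semicontinuity route. The Appendix shows that countable additivity, which we use once, cannot be dropped.

\section{Distributionally Robust Stackelberg Games}
We work in the model of~\cite{AK}. The leader and the follower have finite nonempty action sets $A_l$ and $A_f$, of sizes $n$ and $m$, and mixed-strategy simplices $\Delta^l$ and $\Delta^f$. A utility is a matrix in $[0,1]^{n\times m}$, extended bilinearly to mixed strategies. The leader's utility $u_l$ is fixed, and the follower's utility $u$ ranges over a set $E^f\subseteq[0,1]^{n\times m}$.

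We give $E^f$ any $\sigma$-algebra that makes the entries of $u$ measurable, such as the usual Borel $\sigma$-algebra.\footnote{In~\cite{AK}, $E^f$ is compact, or more generally Polish. Measurability of the entries is implicit there, since sets defined by linear inequalities in the entries are taken to be measurable. We need no topology on $E^f$.} The ambiguity set $\mathcal D_f$ is an arbitrary nonempty set of probability measures on $E^f$.

The follower's \emph{regret} for playing $a\in A_f$ against $x\in\Delta^l$ is
\[
  r(x,u,a):=\max_{b\in A_f}u(x,b)-u(x,a)\ \ge 0 .
\]
The best-response set $BR(x,u):=\argmax_{y\in\Delta^f}u(x,y)$ consists of the mixtures of actions with zero regret, and at least one such action exists. Since $u_l(x,\cdot)$ is linear, the leader's payoff under favorable tie-breaking is
\begin{equation}\label{eq:h}
  h(x,u):=\max_{y\in BR(x,u)}u_l(x,y)
  =\max\{u_l(x,a): a\in A_f,\ r(x,u,a)=0\}.
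\end{equation}
Her objective is
\[
  g(x):=\inf_{\mu\in\mathcal D_f}\bbE_{u\sim\mu}\,h(x,u).
\]

Now let the leader dictate any action to the follower, provided that she pays $k$ times his regret. For $k=1,2,\dots$, this earns her
\begin{equation}\label{eq:hk}
  h_k(x,u):=\max_{a\in A_f}\big[\,u_l(x,a)-k\,r(x,u,a)\,\big].
\end{equation}

\begin{lemma}\label{lem:penalty}
Let $x,x'\in\Delta^l$ and $u\in E^f$.
\begin{enumerate}
\item[(i)] The sequence $h_k(x,u)$ is nonincreasing, lies in $[0,1]$, and equals $h(x,u)$ for all large $k$.
\item[(ii)] $|h_k(x,u)-h_k(x',u)|\le(2k+1)\,\|x-x'\|_1$ for every $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Every term in \eqref{eq:hk} is at most $1$. The terms with zero regret do not depend on $k$, and the largest of them is $h(x,u)\ge0$. Each of the finitely many other terms decreases to $-\infty$.

(ii) Replacing $x$ by $x'$ changes each $u_l(x,a)$ and each $u(x,a)$ by at most $\delta:=\|x-x'\|_1$. A maximum changes by no more than the largest change in its terms. So each regret changes by at most $2\delta$, and $h_k$ by at most $\delta+2k\delta$.
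\end{proof}

The function $h_k(x,\cdot)$ is continuous in the entries of $u$, so it is measurable, and hence so is its pointwise limit $h(x,\cdot)$. All our expectations are therefore defined and lie in $[0,1]$.

\begin{definition}[\cite{AK}]
A maximizer of $g$ over $\Delta^l$ is a \emph{distributionally robust strong Stackelberg solution} (DRSSS). A \emph{distributionally robust strong Stackelberg equilibrium} (DRSSE) consists of a DRSSS $x$ and a map $y:E^f\to A_f$ such that, for every $u$, the action $y(u)$ is a best response to $x$ and $u_l(x,y(u))=h(x,u)$.
\end{definition}

\begin{theorem}[{\cite[Theorem~1]{AK}}]\label{thm:main}
Every game as above has a DRSSE.
\end{theorem}
\begin{proof}
By Bolzano--Weierstrass, there are strategies $x_i\to x^*$ in $\Delta^l$ with $g(x_i)\to\sup g$. Fix $\mu\in\mathcal D_f$ and write $\bbE$ for expectation over $u\sim\mu$. By Lemma~\ref{lem:penalty}(i), the sets $N_k:=\{u: h_k(x^*,u)>h(x^*,u)\}$ decrease to the empty set, so $\mu(N_k)\to0$. For all $i$ and $k$,
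\begin{align*}
  g(x_i)&\le \bbE\,h_k(x_i,u) &&\text{since } h\le h_k,\\
  &\le \bbE\,h_k(x^*,u)+(2k+1)\|x_i-x^*\|_1 &&\text{by Lemma~\ref{lem:penalty}(ii)},\\
  &\le \bbE\,h(x^*,u)+\mu(N_k)+(2k+1)\|x_i-x^*\|_1 &&\text{since } h_k-h\le 1.
\end{align*}
Letting $i\to\infty$ and then $k\to\infty$ gives $\sup g\le\bbE\,h(x^*,u)$. As $\mu$ was arbitrary, $\sup g\le g(x^*)$, so $x^*$ is a DRSSS. Finally, let $y(u)$ be any action attaining the maximum in \eqref{eq:h} at $x^*$.
\end{proof}

Because the ambiguity set is unrestricted, the special cases identified in~\cite[Proposition~1]{AK} are all covered.

\begin{proposition}
Under favorable tie-breaking, the leader has an optimal commitment against a known follower utility, against any prior on $E^f$, and against the worst utility in any nonempty set $E^f$.
\end{proposition}
\begin{proof}
In Theorem~\ref{thm:main}, let $\mathcal D_f$ consist of one point mass, of the given prior, or of all point masses, respectively.
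\end{proof}

\section{Comparison with the Semicontinuity Argument}\label{sec:compare}
The proof in~\cite{AK} has five steps.
\begin{enumerate}
\item A neighborhood argument for best responses shows that $h$ is upper semicontinuous in $x$.
\item A fixed tie-breaking order divides the utilities into cells, which shows that $h$ is measurable in $u$.
\item The reverse Fatou lemma transfers upper semicontinuity to each expectation.
\item Upper semicontinuity is shown, by citation, to survive the infimum over priors.
\item The extreme value theorem for semicontinuous functions produces a maximizer.
\end{enumerate}
The best shortening of this route that we know merges the first two steps. The best-response correspondence has a closed graph, so $h$ is jointly upper semicontinuous and therefore Borel; compare~\cite[Lemma~2]{GHS}. This version still needs a stability property of best responses. It also still needs steps 3--5, including an exchange of limit and integral for discontinuous integrands along a moving sequence of strategies.

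Our proof does without these. Best responses enter only in Lemma~\ref{lem:penalty}(i), where $x$ and $u$ are both fixed. Dependence on $x$ enters only through the Lipschitz bound, which can simply be integrated. Measurability comes from the same formula \eqref{eq:hk}. The inequalities pass to the limit as inequalities between real numbers, so no convergence theorem for integrals is invoked.

The two lemmas of~\cite{AK} also follow from the construction. Lemma~\ref{lem:penalty}(i) gives $h=\inf_k h_k$. The bound $\bbE\,h_k\le\bbE\,h+\mu(N_k)$ is valid with any $x$ in place of $x^*$, and so
\begin{equation}\label{eq:envelope}
  g(x)=\inf_{\mu\in\mathcal D_f,\ k\ge1}\ \bbE_{u\sim\mu}\,h_k(x,u).
\end{equation}
Thus $h(\cdot,u)$ and $g$ are infima of Lipschitz functions, and hence upper semicontinuous.

\section{Conclusion}
We reproved the existence of distributionally robust strong Stackelberg equilibria, for arbitrary ambiguity sets, by putting a price on the follower's regret. Formula \eqref{eq:envelope} summarizes why this works: the price is one more variable in a minimization that the leader already faces, and with it included she faces only continuous functions.

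A natural next question is computational. For a Wasserstein ambiguity set, it would be useful to know how large $k$ must be for $h_k$ to be an accurate substitute for $h$, and whether the substitution speeds up the mixed-integer methods of~\cite{AK}.

\appendix
\section{A counterexample: finitely additive priors}
The proof of Theorem~\ref{thm:main} uses countable additivity only to obtain $\mu(N_k)\to0$. Without it the theorem fails, already for a $2\times2$ game and a single prior.

Write the leader's strategy as $x=(1-p,p)$, and let $A_f=\{a,b\}$. Put $E^f=\{u_t:t\in[0,1]\}$, where
\[
  u_l(x,a)=p,\qquad u_l(x,b)=0,\qquad u_t(x,a)=t,\qquad u_t(x,b)=p .
\]
Then $h(x,u_t)=p$ if $t\ge p$, and $h(x,u_t)=0$ otherwise.

For a finite union of intervals $S\subseteq[0,1]$, set $\mu(S)=1$ if $S$ contains $(s,1)$ for some $s<1$, and $\mu(S)=0$ otherwise. In any partition of $[0,1]$ into finitely many such unions, exactly one part contains such an interval. So $\mu$ is a finitely additive probability on $t$. With $\mathcal D_f=\{\mu\}$, we have $g(x)=p\,\mu([p,1])$. This equals $p$ for $p<1$ and $0$ for $p=1$, so $g$ has no maximizer.

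\end{document}
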